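\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\langle\Phi\rangle}

\title{Certified function space norms of deep neural networks\\ at subexponential cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guaranteed bounds on the norms of a neural network are usually obtained by propagating enclosures through its layers. The cost is then governed by the product $\Pi$ of the norms of the weight matrices, which grows exponentially with the depth even if no neuron has a large gradient. We determine how much of this cost is unavoidable. For $\tanh$ and other analytic activation functions, and fixed input dimension $d$, we give a deterministic algorithm that encloses the $W^{k,p}$ norm to accuracy $\eps$ in time
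\[
V\cdot 2^{(d+o(1))\sqrt{2\log_2\Pi}}
\]
times a polynomial in the size of the network and in $\log(1/\eps)$. Here $V$ is an integral of the true gradients of the hidden neurons, and the algorithm does not need to know it. The exponent, including its constant, is optimal under the Strong Exponential Time Hypothesis. Under the same hypothesis, no factor of the form $\Pi^{o(1)}$ suffices for ReLU networks. The proof rests on a smooth counterpart of piecewise linearity: wherever the hidden layers are constant to about $r$ bits, the network behaves like a polynomial of degree $\Pi^{1/r}$. This also yields a second algorithm, whose cost is controlled by the number of activation patterns.
\end{abstract}

\section{Introduction}

Neural networks are widely used as ansatz functions for partial differential equations, for instance in physics-informed neural networks (PINNs). An a posteriori estimate for such a method bounds the error by a norm of the residual. It is rigorous only if this norm is computed with a guarantee. Samples of the output do not provide one at reasonable cost, because a network can hide a narrow spike between the sample points \cite{GV,GT}.

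Gr\"undler, Maibaum and Petersen \cite{GMP} obtained guaranteed bounds on $L^p$, $W^{1,p}$ and $W^{2,p}$ norms from interval arithmetic and adaptive refinement. They prove that the gap between the bounds decays geometrically in the number of refinement steps, and they observe larger gaps for deep than for wide networks. They do not estimate the work. For $\tanh$, their enclosure of the output on a box of side $h$ has width at most $\Pi h$, where $\Pi$ is the product of the row-sum norms of the weight matrices. Already for the $L^1$ norm, this guarantees accuracy $\eps$ only with about $(\Pi/\eps)^d$ boxes.

For a standard random network of width $w$ and depth $L$, the number $\Pi$ is roughly $w^{L/2}$, although the true gradients are moderate. The discrepancy is known as the wrapping effect. We ask whether an exponential dependence on the depth is a defect of interval arithmetic or the price of any guarantee.

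\subsection{Our contribution}

The answer depends on the activation function. Consider networks with bounded row sums whose hidden neurons have bounded gradients. For ReLU, certification takes time exponential in $L$, under a standard complexity hypothesis. For $\tanh$, it takes time exponential in $\sqrt L$, and we find the constant in the exponent. The upper bound has three ingredients:
\begin{enumerate}
\item a test that certifies a polynomial interpolant of the network from finitely many forward passes, by inspecting the hidden layers;
\item a degree bound for the network on sets where the hidden layers vary little, independent of the width, the dimension and the shape of the set;
\item a multiscale argument that turns the degree bound into a bound on the number of cubes that fail the test.
\end{enumerate}
Write $\lambda=\lceil\log_2\Pi\rceil$. The results are as follows.
\begin{itemize}
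\item The main result, Theorem~\ref{thm:main}, certifies the $W^{k,p}$ norm for every order $k$ and every rational $p\ge1$. The time is $V\cdot2^{(d+o(1))\sqrt{2\lambda}}$, up to a polynomial in the input length and in $\log(1/\eps)$. The output is correct for every network; only the running time depends on $V$. The same holds for PINN residuals.
\item Theorem~\ref{thm:lower} shows that, under the Strong Exponential Time Hypothesis (SETH), no algorithm improves the exponent $d\sqrt{2\lambda}$ by a constant factor. For piecewise polynomial approximations on boxes, the lower bound is unconditional (Remark~\ref{rem:uncond}). Proposition~\ref{prop:relu} treats ReLU.
\item Theorem~\ref{thm:patterns} bounds the cost in terms of the number of quantized activation patterns. It covers networks with exponentially thin curved interfaces.
\item Corollary~\ref{cor:random} shows that the first algorithm needs only polynomially many cubes on average for Gaussian networks of depth up to their width.
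\end{itemize}
The input dimension is fixed throughout. The results are asymptotic, the constants are not optimized, and we report no numerical experiments.

\subsection{Related work}

\paragraph{Certified bounds for neural networks.}
Besides \cite{GMP}, certified residual or energy bounds are computed in \cite{Eiras,HSH,Layered}, and higher-order local bounds in \cite{EF}. The wrapping effect in deep networks is studied in \cite{Kruk}. Taylor models \cite{BM} are the classical way to reduce it, and our test is an interpolatory relative of them. We are not aware of an earlier bound on the work that is subexponential in the depth for all networks with bounded hidden gradients. For random $\tanh$ networks, derivative bounds that hold with high probability are proved in \cite{DFZ}.

\paragraph{Activation patterns.}
A ReLU network is affine on each activation region. This is used for exact integration in \cite{GMP,Bah}, and for verification in fixed dimension in \cite{FS}. Theorems~\ref{thm:patterns} and~\ref{thm:degree} carry the principle over to analytic activation functions.

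\paragraph{Hardness of quadrature.}
Feischl, Gr\"a{\ss}le and Zehetgruber \cite{FGZ} show under SETH that ReLU networks admit no higher-order quadrature, even with access to the weights; see also \cite{FGZ2}. They ask for a class of networks that goes beyond classical smoothness and still admits higher-order algorithms. Theorem~\ref{thm:patterns} provides one in fixed dimension. Our lower bounds follow their scheme of folding the input and then evaluating a formula. What is new is to do this with bounded gradients and asymptotically optimal depth.

\paragraph{Smooth dynamics and real algebraic geometry.}
The idea that smoothness of order $r$ divides a local exponential growth rate by $r$ is due to Yomdin \cite{Y87}; see \cite{BLY,BN} for analytic maps. These works use reparametrizations. Our degree bound works in the original coordinates and uses a product estimate in the spirit of Moser's tame estimates \cite{Moser}. The counting of cubes follows Birman and Solomjak \cite{BS}. Our integration routine is an algorithmic form of analytic parametrization \cite{Y08,BN}. Volumes of a fixed semialgebraic set are computed to high precision in \cite{LMS}, but we also need polynomial dependence on the degree, and therefore include a proof.

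\section{Preliminaries}

We fix $d\ge1$, $k\ge0$, a rational $p\ge1$ and the activation function. The letter $C$ denotes constants that depend only on these, and $\log$ is the logarithm to base two.

\subsection{Function spaces and certification}

We set $\Omega=[0,1]^d$, $\Omega^*=[-1,2]^d$ and $Q(x_0,\rho)=x_0+[-\rho,\rho]^d$. We write $\|f\|_S$ for the supremum of $|f|$ on a set $S$, and
\[
\|f\|_{W^{k,p}}=\Big(\sum_{|\alpha|\le k}\int_\Omega|\partial^\alpha f|^p\,dx\Big)^{1/p}.
\]
To \emph{certify} a number to accuracy $\eps\in(0,1]$ means to compute, deterministically, a rational interval of length at most $\eps$ that contains it. Time is measured in bit operations.

\subsection{Neural networks}

\begin{definition}
A neural network of depth $L\ge1$ is a map $\Phi=z^{(L+1)}:\R^d\to\R$, where
\[
x^{(0)}=x,\qquad z^{(\ell+1)}=W^{(\ell)}x^{(\ell)}+b^{(\ell)}\quad(0\le \ell\le L),\qquad x^{(\ell)}=\sigma(z^{(\ell)})\quad(1\le\ell\le L).
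\]
The widths are arbitrary. A \emph{hidden neuron} is a component $z_i^{(\ell)}$ with $1\le\ell\le L$, regarded as a function of $x$. In statements about time, the parameters are rational and $\len$ is their total binary length.
\end{definition}

\begin{definition}
A smooth function $\sigma$ is \emph{admissible} if $|\sigma^{(j)}|\le j!$ on $\R$ for all $j\ge1$, and if $\sigma^{(j)}(t)$ can be computed to $s$ bits in time polynomial in $j\ge0$, $s$ and the length of $t\in\mathbb Q$.
\end{definition}

The function $\tanh$ is admissible. Indeed, with $T=\tanh t$, the function $g(y)=\tanh(t+y)-T$ solves $g'=(1-T^2)-2Tg-g^2$. Its Taylor series is therefore majorized by the solution $y/(1-y)$ of $g'=(1+g)^2$. The logistic function, softplus, the sine and the identity are admissible as well. Except in Proposition~\ref{prop:relu}, $\sigma$ is admissible.

\begin{definition}
Let $\|W\|$ denote the maximal absolute row sum. We set
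\[
M_\ell=\max\{2,\|W^{(\ell)}\|\},\qquad \Pi=\prod_{\ell=0}^LM_\ell,\qquad \lambda=\lceil\log\Pi\rceil,
\]
and
\[
G(x)=\max_{1\le\ell\le L}\max_i\|\nabla z_i^{(\ell)}(x)\|_{\ell^1},\qquad V(\Phi)=\int_{\Omega^*}(1+G(x))^d\,dx .
\]
\end{definition}

We have $L<\lambda$ and $G\le\Pi$. The number $\Pi$ can be read off the weights. The number $V(\Phi)$ describes what the network actually does, and it is not part of the input.

\subsection{Power series and interpolation}

If $f$ has the Taylor series $\sum_\alpha f_\alpha(x-x_0)^\alpha$ at $x_0$, we write
\[
\|f\|_\rho=\sum_\alpha|f_\alpha|\rho^{|\alpha|},\qquad |f|_\rho=\|f-f(x_0)\|_\rho .
\]
We apply this only to functions that are real analytic on $\R^d$, so the series represents $f$ on $Q(x_0,\rho)$ whenever the norm is finite. The norm is submultiplicative. Expanding $\sigma$ in its Taylor series therefore gives
\begin{align}
|\sigma(f)|_\rho&\le\frac{|f|_\rho}{1-|f|_\rho} &&\text{if }|f|_\rho<1,\label{eq:comp}\\
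\|\sigma(f)-\sigma(g)\|_\rho&\le4\|f-g\|_\rho &&\text{if }\|f-c\|_\rho,\|g-c\|_\rho\le\tfrac12\text{ for some }c\in\R.\label{eq:lip}
\end{align}

Let $K=Q(x_0,h)$ and let $m\ge2$ be even. We denote by $I_K$ the tensor-product interpolation operator on the equispaced grid of $(m+1)^d$ points in $K$. The center $x_0$ is a grid point.

\begin{proposition}\label{prop:interp}
We have $|I_Kf|_{8h}\le|f|_{10h}$ and $\|f-I_Kf\|_{2h}\le2^{-m}|f|_{8h}$. Changing the data by at most $\eta$ changes $I_Kf$ by at most $e^{9dm}\eta$ in $\|\cdot\|_{8h}$.
\end{proposition}

\begin{proof}
We may assume $x_0=0$, $h=1$ and $f(0)=0$. A divided difference of order $j$ of $t^n$ on $[-1,1]$ has modulus at most $\binom nj$. Newton's formula gives $\|I_Kt^n\|_\rho\le\sum_j\binom nj(\rho+1)^j=(\rho+2)^n$, and hence $\|I_Kx^\alpha\|_\rho\le(\rho+2)^{|\alpha|}$. This proves the first bound. Monomials with $|\alpha|\le m$ are reproduced, and the others satisfy $\|x^\alpha-I_Kx^\alpha\|_2\le2\cdot4^{|\alpha|}\le2^{-m}8^{|\alpha|}$. This proves the second. For the third, the divided differences of order $j$ of data bounded by $\eta$ are at most $\eta m^j/j!$, and $\sum_j9^jm^j/j!=e^{9m}$.
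\end{proof}

\section{Adaptive interpolation}

The algorithm interpolates all hidden neurons on a cube and accepts the cube if these interpolants vary little on a complex neighborhood. It accesses the network only through forward passes.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\mathrm{AdaInterp}_m(\Phi)$}\label{alg}
\KwIn{Neural network $\Phi$; even degree $m\ge3\lambda$}
\KwOut{Partition of $\Omega$ into dyadic cubes $K$, with the polynomials $I_K\Phi$}
Put $\Omega$ on a stack\;
\While{the stack is not empty}{
Remove a cube $K=Q(x_0,h)$ from the stack\;
Evaluate all layers of $\Phi$ on the grid of $K$\;
Compute $\tau_K=\max\{|I_Kz|_{8h}: z\text{ a hidden neuron}\}$ with error at most $1/30$\;
\eIf{the computed value is at most $1/5$}{accept $K$ and output $(K,I_K\Phi)$\;}{put the $2^d$ dyadic children of $K$ on the stack\;}
}
\end{algorithm}

\subsection{Certification and termination}

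Every accepted cube satisfies $\tau_K\le1/4$. We first show that this is a certificate.

\begin{proposition}\label{prop:cert}
If $\tau_K\le1/4$ and $m\ge3\lambda$, then for every multi-index $\alpha$,
\[
\|\partial^\alpha(\Phi-I_K\Phi)\|_K\le\alpha!\,h^{-|\alpha|}\,2^{3\lambda-m}.
\]
\end{proposition}

\begin{proof}
Let $e_\ell=\max_i\|z_i^{(\ell)}-I_Kz_i^{(\ell)}\|_{2h}$, so that $e_1=0$. Suppose that $e_\ell\le1/4$ for some $\ell\le L$, and let $z=z_i^{(\ell)}$ and $P=I_Kz$. The functions $\sigma(z)$ and $\sigma(P)$ agree on the grid, so they have the same interpolant. By \eqref{eq:lip} with $c=P(x_0)$, Proposition~\ref{prop:interp} and \eqref{eq:comp},
\[
\|\sigma(z)-I_K\sigma(z)\|_{2h}\le\|\sigma(z)-\sigma(P)\|_{2h}+\|\sigma(P)-I_K\sigma(P)\|_{2h}\le4e_\ell+2^{-m}/3 .
\]
Applying the next affine map gives $e_{\ell+1}+2^{-m}/9\le4M_\ell(e_\ell+2^{-m}/9)$. Since $4M_\ell\le M_\ell^3$, induction yields $e_\ell\le2^{3\lambda-m}/9\le1/4$ for all $\ell\le L+1$. Finally, $\binom\beta\alpha\le2^{|\beta|}$ implies $\|\partial^\alpha f\|_K\le\alpha!\,h^{-|\alpha|}\|f\|_{2h}$.
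\end{proof}

Errors are still amplified exponentially from layer to layer, but a degree $m$ of order $\lambda$ absorbs this. The cost therefore depends on how often cubes are rejected.

\begin{definition}
A cube $Q(x_0,h)$ is \emph{resolved} if $|z|_{10h}\le1/6$ for every hidden neuron $z$. We let $\mathcal C(\Phi)$ be one plus the number of unresolved dyadic subcubes of $\Omega$.
\end{definition}

By Proposition~\ref{prop:interp}, a resolved cube has $\tau_K\le1/6$ and is accepted. Hence Algorithm~\ref{alg} visits at most $2^d\mathcal C(\Phi)$ cubes, for every $m$. A first bound on $\mathcal C(\Phi)$ uses the Jacobians between all pairs of layers,
\[
A_{\ell j}=W^{(\ell-1)}\operatorname{diag}\sigma'(z^{(\ell-1)})\cdots W^{(j+1)}\operatorname{diag}\sigma'(z^{(j+1)})\,W^{(j)},\qquad0\le j<\ell\le L .
\]
Let $J(x)=\max\{1,\max_{j<\ell}\|A_{\ell j}(x)\|\}$, so that $J\le\Pi$.

\begin{proposition}\label{prop:term}
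A cube $Q(x_0,h)$ that contains a point $\xi$ with $100LJ(\xi)^2h\le1$ is resolved. In particular, unresolved cubes have $h\ge2^{-C\lambda}$, and $\mathcal C(\Phi)\le CL^d\int_\Omega J^{2d}\,dx$.
\end{proposition}

\begin{proof}
Put $y^{(\ell)}=z^{(\ell)}-z^{(\ell)}(\xi)$ and $R^{(\ell)}=\sigma(z^{(\ell)})-\sigma(z^{(\ell)}(\xi))-\sigma'(z^{(\ell)}(\xi))y^{(\ell)}$, componentwise. Then
\[
y^{(\ell)}=A_{\ell0}(\xi)(x-\xi)+\sum_{j=1}^{\ell-1}A_{\ell j}(\xi)R^{(j)} .
\]
We measure components in $\|\cdot\|_{11h}$ at $\xi$, and set $\theta=1/(6LJ(\xi))$. If those of $y^{(j)}$ are at most $\theta$ for $j<\ell$, then those of $R^{(j)}$ are at most $2\theta^2$. Those of $y^{(\ell)}$ are then at most $J(\xi)(11h+2L\theta^2)\le\theta$. By induction this holds for all $\ell$, and re-expanding at $x_0$ gives $|z|_{10h}\le\theta\le1/6$.

For the last claim, write the number of unresolved cubes as $\int_\Omega\sum_{K\ni x}\operatorname{vol}(K)^{-1}dx$, with the sum over unresolved cubes. This sum is dominated by a geometric series, and is at most $2(50LJ(x)^2)^d$.
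\end{proof}

\begin{corollary}\label{cor:random}
Let all hidden layers have width $w\ge\max\{L,2\}$ and let the biases be fixed. Let the weights be independent centered Gaussians whose variance is at most the inverse fan-in and is constant within each layer. Then $\mathbb E\,\mathcal C(\Phi)\le w^C$.
\end{corollary}

\begin{proof}
We use a standard moment computation, as in \cite{Hanin}. Fix $x$ and a coordinate vector $e$. The matrix $W^{(\ell)}$ is independent of $v=\operatorname{diag}\sigma'(z^{(\ell)})A_{\ell j}e$. For $1\le\ell<L$, the moments of the $\chi^2_w$ distribution give
\[
\mathbb E\|W^{(\ell)}v\|_{\ell^2}^{2d}\le\exp(d^2/w)\,\mathbb E\|v\|_{\ell^2}^{2d}.
\]
Since $|\sigma'|\le1$ and $L\le w$, we obtain $\mathbb E\|A_{\ell j}e\|_{\ell^2}^{2d}\le Cw^d$. Hence $\mathbb EJ(x)^{2d}\le w^C$.
\end{proof}

The function $G$ involves only the matrices $A_{\ell0}$, and $J$ can be exponentially large when $G\le1$. The main theorem therefore needs a different argument.

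\subsection{Application to Lebesgue and Sobolev norms}

For even $p$, the norms of the interpolants can be computed exactly. For other $p$, and for Theorem~\ref{thm:patterns}, we need the following routine.

\begin{proposition}\label{prop:int}
Let $P,F_1,F_2,\dots$ be finitely many rational polynomials in $d$ variables, in dense encoding. Let $A\subset\Omega$ be given by a Boolean formula in the signs of the $F_i$. Then $\int_A|P|^p\,dx$ can be certified to accuracy $2^{-s}$ in time polynomial in $s$ and the input length.
\end{proposition}

\begin{proof}
We write $B$ for quantities bounded by such a polynomial, and $\mathbb D=\{t\in\mathbb C:|t|<10\}$. A \emph{chart} is a holomorphic map $\varphi:\mathbb D^j\to\mathbb C^j$, bounded by $2^B$, that is real and injective on $[-1,1]^j$ and has positive Jacobian determinant there. We also require that its Taylor coefficients at $0$ up to order $n$ can be computed to $n$ bits in time polynomial in $n$ and $B$. Its \emph{cell} is $\varphi([-1,1]^j)$.

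\emph{Claim.} For $j\le d$ and a nonzero $F\in\mathbb Q[x_1,\dots,x_j]$, one can compute $B$ charts with $|F\circ\varphi|\ge2^{-B}$ on $\mathbb D^j$. Their cells lie in $[0,1]^j$, overlap in null sets, and cover $[0,1]^j$ up to measure $j2^{-s}$.

To deduce the proposition, apply the claim to the product of all nonzero input polynomials. Enlarge $s$ so that the uncovered set is negligible. All signs are constant on each cell. The function $(\pm P\circ\varphi)^p\det\nabla\varphi$ is holomorphic and bounded by $2^B$ on the polydisc of radius $9$, so it suffices to integrate $B$ terms of its Taylor series.

We prove the claim by induction, the case $j=0$ being trivial. Call the last variable $y$. Replace $F$ by the square-free part of $y(1-y)F$; the original $F$ divides a power of it with exponent at most $B$. Let $\nu$ be the degree and $a$ the leading coefficient in $y$. Apply the claim to the nonzero polynomial $a\operatorname{disc}_yF$, and let $\psi$ be one of the resulting charts. Then $|a\circ\psi|\ge2^{-B}$, and the roots $y_1(t),\dots,y_\nu(t)$ of $F(\psi(t),\cdot)$ are holomorphic and bounded by $2^B$. The product formula for the discriminant gives $|y_i-y_l|\ge2^{-B}$ for $i\ne l$.

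The holomorphic logarithms of the $y_i-y_l$ thus have real parts bounded by $B$. Hence their derivatives are bounded by $B$ on the polydisc of radius $2$. After splitting $[-1,1]^{j-1}$ into $B$ equal cubes and rescaling, we may assume, with $\eta=10^{-5}$, that
\begin{equation}\label{eq:rigid}
|(y_i-y_l)(t)-(y_i-y_l)(0)|\le\eta\,|(y_i-y_l)(0)|\qquad\text{on }\mathbb D^{j-1}.
\end{equation}
The numbers $y_i(0)$ can be computed to any precision in polynomial time \cite{Pan}. The higher Taylor coefficients follow recursively, dividing only by $\partial_yF(\psi(0),y_i(0))$, which has modulus at least $2^{-B}$.

Call a dyadic interval $I$ \emph{near} if its distance to $\{y_i(0)\}_i$, computed with error at most $|I|$, is at most $20|I|$. There are at most $44\nu$ near intervals of each length. Starting from $[0,1]$, bisect near intervals as long as they are longer than $2^{-s}/(100\nu)$. This produces $B$ leaves, and the near leaves have total length at most $2^{-s-1}$. The parent of each leaf $I$ is near, so some root is within $44|I|$ of both endpoints of $I$.

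For each endpoint $c$, choose a root with $|c-y_i(0)|\le2\min_l|c-y_l(0)|$. Let $y_{i'}(t)=\overline{y_i(\bar t)}$, which is also a root, and put
\[
c(t)=c+\tfrac12\big(y_i(t)-y_i(0)+y_{i'}(t)-y_{i'}(0)\big).
\]
This is real for real $t$. It is constant for $c\in\{0,1\}$, since these points are roots. By \eqref{eq:rigid},
\[
|(c(t)-y_l(t))-(c-y_l(0))|\le3\eta\,|c-y_l(0)|\qquad\text{for all }l .
\]
For a leaf $I=[c,c']$, applying this to a root within $44|I|$ shows that $c'(t)-c(t)$ differs from $|I|$ by at most $|I|/100$. So for real $t$ the intervals $[c(t),c'(t)]$ tile $[0,1]$, and those of the near leaves have total length at most $2^{-s}$. For every other leaf, define
\[
\varphi(t,v)=\Big(\psi(t),\;c(t)+\tfrac{1+v}2\big(c'(t)-c(t)\big)\Big).
\]
On $\mathbb D^j$, the last coordinate has distance at least $19(1-3\eta)|I|-6|I|\ge|I|$ from every root. Therefore $|F\circ\varphi|\ge2^{-B}$, which proves the claim.
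\end{proof}

\begin{corollary}\label{cor:norm}
The norm $\|\Phi\|_{W^{k,p}}$ can be certified to accuracy $\eps$ in time $\mathcal C(\Phi)\,(\len\log(2/\eps))^C$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg} with $m\approx C(\lambda+\log(2/\eps))$. By Proposition~\ref{prop:interp}, it suffices to compute the node values to $Cm$ bits. By Propositions~\ref{prop:cert} and~\ref{prop:term}, the derivatives of the interpolants up to order $k$ are uniformly within $\eps/C$ of those of $\Phi$. Apply Proposition~\ref{prop:int} to each of them, with accuracy $(\eps/C)^p\operatorname{vol}(K)$ on $K$. The claim follows from Minkowski's inequality and $|u^{1/p}-v^{1/p}|\le|u-v|^{1/p}$.
\end{proof}

\subsection{Application to residual norms}

Consider data functions that can be approximated uniformly on $\Omega$ to accuracy $2^{-s}$ by polynomials computable in time $s^{O(1)}$. By a \emph{residual} $\mathcal R\Phi$ we mean a fixed rational polynomial in finitely many such functions and in the derivatives $\partial^\alpha\Phi$ with $|\alpha|\le k$. This includes linear equations with such data, as well as polynomial nonlinearities.

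\begin{corollary}\label{cor:res}
Corollary~\ref{cor:norm} also holds for $\|\mathcal R\Phi\|_{L^p}$, with $C$ depending on $\mathcal R$.
\end{corollary}

\begin{proof}
All arguments of $\mathcal R$ are bounded by $2^{\len^C}$ on $\Omega$. It therefore suffices to approximate them by polynomials to accuracy $\eps2^{-\len^C}$ on each cube, and to apply Proposition~\ref{prop:int}.
\end{proof}

\section{Results}

We now state the three theorems on the cost of certification. Their proofs occupy the subsections that follow.

\begin{theorem}\label{thm:main}
Every network with an admissible activation function satisfies
\[
\mathcal C(\Phi)\le V(\Phi)\,2^{\,d\sqrt{2\lambda}+C\lambda^{1/4}\log\lambda}.
\]
Consequently, $\|\Phi\|_{W^{k,p}}$ and $\|\mathcal R\Phi\|_{L^p}$ can be certified to accuracy $\eps$, given only $\Phi$ and $\eps$, in time
\[
V(\Phi)\,2^{\,d\sqrt{2\lambda}+C\lambda^{1/4}\log\lambda}\,\big(\len\log(2/\eps)\big)^C .
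\]
\end{theorem}

If all row sums are at most $2$, the factor $\Pi^d=2^{d(L+1)}$ is thus replaced by $2^{(d+o(1))\sqrt{2L}}$.

SETH \cite{IP} states that for every $\gamma<1$ there is a $k_0$ such that satisfiability of $k_0$-CNF formulas in $N$ variables cannot be decided in time $O(2^{\gamma N})$.

\begin{theorem}\label{thm:lower}
Fix $k_0$. From a $k_0$-CNF formula in $N$ variables one can construct, in polynomial time, a $\tanh$ network with
\[
G\le1\text{ on }\Omega^*,\qquad\|W^{(\ell)}\|\le2\text{ for }\ell<L,\qquad d\sqrt{2\lambda}\le N+O(\sqrt N).
\]
It satisfies $\|\Phi\|_{L^1(\Omega)}\ge3$ if the formula is satisfiable, and $\|\Phi\|_\Omega\le1$ otherwise. Hence, under SETH and for every $\gamma<1$, no algorithm certifies $\|\Phi\|_{L^p}$ to accuracy $1$ in time $2^{\gamma d\sqrt{2\lambda}}\len^{O(1)}$, even on networks with $V(\Phi)\le6^d$.
\end{theorem}

For an integer $r\ge1$, put
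\[
\delta_r=\frac{2^{-r}}{100\lambda}.
\]
The \emph{activation pattern} of $x$ at resolution $r$ is the list of the integers $\lfloor8z(x)/\delta_r\rfloor$, where $z$ runs over the hidden neurons. Let $\mathcal A_r(\Phi)$ be the number of patterns that occur on $\Omega$.

\begin{theorem}\label{thm:patterns}
Given $\Phi$, $\eps$ and $1\le r\le\lambda$, the norm $\|\Phi\|_{W^{k,p}}$ can be certified to accuracy $\eps$ in time
\[
\big(\mathcal A_r(\Phi)\,2^{\lambda/r}\,\len\log(2/\eps)\big)^C .
\]
\end{theorem}

\subsection{Neural network degree bounds}

Let $S\subset\R^d$ be any bounded set, let $r\ge1$ be an integer, and let $D\ge1$.

\begin{definition}
An \emph{expansion} of $f$ on $S$ is a sequence of polynomials $(p_n)_{n\ge0}$ with $\deg p_n\le n$ and $f=\sum_np_n$ on $S$. Its \emph{size} is
\[
\sum_{n\ge1}(n/D)^r\,e^{n/D}\,\|p_n\|_S .
\]
\end{definition}

Constants have size zero, and an affine layer multiplies sizes by at most $\|W\|$. The key fact is that an activation function hardly increases the size if its argument varies little. To see this, we use one expansion in the linear term of $\sigma$ and a regrouped one in the nonlinear terms.

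\begin{proposition}\label{prop:key}
Let $\delta=\delta_r$ and $\delta D^{-r}\le\mu\le\delta$. Let $\|y\|_S\le\delta$, and let $(p_n)$ be an expansion of $y$ of size at most $\mu$. Put $\kappa=\lfloor D(\mu/\delta)^{1/r}\rfloor\in[1,D]$ and
\[
\hat p_n=0\quad(n<\kappa),\qquad\hat p_\kappa=p_0+\dots+p_\kappa,\qquad\hat p_n=p_n\quad(n>\kappa).
\]
\begin{enumerate}
\item[(a)] The expansion $(\hat p_n)$ has size at most $7\mu$, and $\sum_ne^{n/D}\|\hat p_n\|_S\le7\delta$.
\item[(b)] Let $c\in\R$ and $a_j=\sigma^{(j)}(c)/j!$. The coefficients of the formal power series in $u$
\begin{equation}\label{eq:formal}
a_0+a_1\sum_np_nu^n+\sum_{j\ge2}a_j\Big(\sum_n\hat p_nu^n\Big)^j
\end{equation}
form an expansion of $\sigma(c+y)$ on $S$ of size at most $(1+1/\lambda)\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $n>\kappa$ we have $(n/D)^r\ge\mu/\delta$, so $\sum_{n>\kappa}e^{n/D}\|p_n\|_S\le\delta$. Since $\hat p_\kappa=y-\sum_{n>\kappa}p_n$ on $S$, it follows that $\|\hat p_\kappa\|_S\le2\delta$. Moreover, $e^{\kappa/D}\le e$ and $(\kappa/D)^r\le\mu/\delta$. As $2e+1<7$, this proves (a).

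For (b), convexity gives $(n_1+\dots+n_j)^r\le j^{r-1}(n_1^r+\dots+n_j^r)$. By (a) and $j\le2^{j-1}$, the $j$-th power in \eqref{eq:formal} has size at most
\[
j^r\cdot7\mu\,(7\delta)^{j-1}\le7\mu\,(7\cdot2^r\delta)^{j-1}=7\mu\Big(\frac7{100\lambda}\Big)^{j-1}.
\]
The sum over $j\ge2$ is at most $\mu/\lambda$, and $|a_j|\le1$ for $j\ge1$. The coefficient of $u^n$ is a polynomial of degree at most $n$. At $u=1$ all series converge absolutely on $S$, with sum $\sigma(c+y)$.
\end{proof}

For a list $c=(c^{(1)},\dots,c^{(L)})$ of reference values of the hidden layers, define
\[
S_\ell(c)=\{x\in\Omega:\ \|z^{(j)}(x)-c^{(j)}\|_{\ell^\infty}\le\delta_r\text{ for }1\le j\le\ell\},\qquad0\le\ell\le L.
\]
The sets $S_L(c)$ play the role of the activation regions of a ReLU network.

\begin{theorem}\label{thm:degree}
Let $D=2^{(\lambda+4)/r}$ and $n\ge D$. For every $c$ there are polynomials $P_i^{(\ell)}$ of degree at most $n$ with
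\[
|z_i^{(\ell)}-P_i^{(\ell)}|\le\delta_r\,e^{-n/D}\quad\text{on }S_{\ell-1}(c),\qquad1\le\ell\le L+1 .
\]
For rational $c$, their coefficients can be computed to $s$ bits in time polynomial in $n$, $r$, $s$, $\len$ and the length of $c$.
\end{theorem}

\begin{proof}
Let $\mu_1=3\delta_rD^{-r}$ and $\mu_{\ell+1}=(1+1/\lambda)M_\ell\mu_\ell$. Then $\mu_\ell\le3e\,2^\lambda D^{-r}\delta_r\le\delta_r$ for $\ell\le L+1$. Expand the affine function $z_i^{(1)}-c_i^{(1)}$ as the single term $p_1$. This expansion is exact everywhere and has size at most $\mu_1$ on $S_1(c)$. Inductively, Proposition~\ref{prop:key} on $S_\ell(c)$ and the next affine map give expansions of the $z_i^{(\ell+1)}$ on $S_\ell(c)$ of size at most $\mu_{\ell+1}$. Let $P_i^{(\ell+1)}$ be the sum of the terms with index at most $n$. The other terms add up to at most $\delta_re^{-n/D}$.

Formula \eqref{eq:formal} does not refer to the set $S$. Since $1\le\kappa\le n$, it can be evaluated modulo $u^{n+1}$ with polynomially many additions and multiplications. It remains to bound the numbers that occur. Let $B$ denote quantities polynomial in the input length. The terms of index $0$ evolve by affine maps and are bounded by $2^B$. Measure the rest of a series by $\sum_{j\ge1}\beta^j\|p_j\|_{\mathrm{coef}}$, where $\beta<1$ and $\|\cdot\|_{\mathrm{coef}}$ is the sum of the absolute coefficients. Let $t_\ell$ be the largest such value in layer $\ell$. Then $t_1\le2^B\beta$, and the regrouped series have norm at most $t_\ell+2^B\beta$. As long as this is at most $1/2$, we get $t_{\ell+1}\le M_\ell(2t_\ell+2^B\beta)$. A sufficiently small $\beta$ with polynomially many bits thus keeps all these norms below $1/2$. So the logarithms of all magnitudes are polynomially bounded, and polynomial working precision suffices.
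\end{proof}

\subsection{Neural network partition bounds}

Applied at a single scale, the degree bound leads to roughly $(2^r2^{\lambda/r})^d$ cubes, that is, to the exponent $2d\sqrt\lambda$. To reach $d\sqrt{2\lambda}$, we shrink the cube in stages while advancing through the layers. On smaller cubes the neurons vary less, so later stages can use a larger $r$.

Let $q$ be the least integer with $2^q\ge16d^2$ and
\begin{equation}\label{eq:q}
\sum_{j=1}^q\beta_j\ge\lambda,\qquad\text{where}\quad\beta_j=jq\big(q-\log(32d^2q^2)\big)-\log\lambda-11 .
\end{equation}
Since $\sum_jjq\ge q^3/2$, we have $q\le(2\lambda)^{1/4}+C\log\lambda$. Hence
\begin{equation}\label{eq:q2}
q^2+q\le\sqrt{2\lambda}+C\lambda^{1/4}\log\lambda .
\end{equation}

\begin{proposition}\label{prop:zoom}
Let $x_0\in\R^d$, $0<\rho_0\le1$ and $\rho_j=2^{-jq}\rho_0$. Suppose that every hidden neuron $z$ satisfies
\begin{equation}\label{eq:osc}
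|z-z(x_0)|\le\delta_{jq}\quad\text{on }Q(x_0,\rho_{j-1}),\qquad j=1,\dots,q .
\end{equation}
Then $|z|_{\rho_q}\le1/6$ for every hidden neuron $z$.
\end{proposition}

\begin{proof}
We first arrange that $M_\ell\le4$ for $\ell<L$. If $\|W^{(\ell)}\|>4$, write $W^{(\ell)}=2^iW'$ with $2<\|W'\|\le4$. Apply $W'$ and then $i$ doublings, separated by layers with the identity as activation function. The inserted neurons are components of $2^{-i'}(z^{(\ell+1)}-b^{(\ell)})$ with $1\le i'\le i$, so they satisfy \eqref{eq:osc}. The product $\Pi$ is unchanged, and hence still $L<\lambda$. The argument below allows a different admissible activation function in each layer.

We construct indices $0=\ell_0\le\ell_1\le\dots\le\ell_q\le L$ such that $|z|_{\rho_j}\le1/6$ for all hidden neurons in the layers up to $\ell_j$. By \eqref{eq:comp}, or by $\rho_0\le1$ if $\ell_j=0$, this implies $|x_i^{(\ell_j)}|_{\rho_j}\le1$.

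Suppose that $\ell=\ell_{j-1}$ is given. Put
\[
r=jq,\qquad D=\frac{2^q}{16d^2},\qquad S=Q(x_0,\rho_{j-1}/8).
\]
The homogeneous parts of the Taylor series of $x_i^{(\ell)}$ at $x_0$ form an expansion on $S$. Its size is at most
\[
\max_n\,(n/D)^re^{n}8^{-n}\le D^{-r}\max_n\,n^re^{-n}\le(r/D)^r .
\]
Consider any $\ell'\in(\ell,L]$ with
\begin{equation}\label{eq:budget}
\log(M_\ell\cdots M_{\ell'-1})\le\beta_j+2 .
\end{equation}
Since $r\le q^2$ and $100e<2^9$, this implies $e\,M_\ell\cdots M_{\ell'-1}(r/D)^r\le\delta_r$. By \eqref{eq:osc}, we can therefore apply Proposition~\ref{prop:key}(b) in the layers $\ell+1,\dots,\ell'-1$, with $c$ the value of the neuron at $x_0$. Each neuron $z$ in layer $\ell'$ thus has an expansion of size at most $\delta_r$. By part (a),
\[
z-z(x_0)=\sum_n\hat p_n\quad\text{on }S,\qquad\sum_ne^{n/D}\|\hat p_n\|_S\le7\delta_r .
\]

By Bernstein's inequality for ellipses, a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $(t+\sqrt{1+t^2})^n\le e^{nt}$ on the complex disc of radius $t$. We use this in each variable with $t=1/(dD)$. It shows that $z-z(x_0)$ extends holomorphically, with bound $7\delta_r$, to the polydisc around $x_0$ of radius $\rho_{j-1}/(8dD)=2d\rho_j$. Cauchy's estimates give
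\[
|z|_{\rho_j}\le7\delta_r\Big(\big(1-\tfrac1{2d}\big)^{-d}-1\Big)\le7\delta_r\le\tfrac16 .
\]

Let $\ell_j$ be the largest $\ell'$ that satisfies \eqref{eq:budget}, or $\ell_j=\ell$ if there is none. If $\ell_j<L$, then $M_{\ell_j}\le4$ implies $\log(M_{\ell_{j-1}}\cdots M_{\ell_j-1})>\beta_j$. If $\ell_q<L$, summing over $j$ and using \eqref{eq:q} would give $\log\Pi>\lambda$. Hence $\ell_q=L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=Q(x_0,h)$ be an unresolved dyadic subcube of $\Omega$, and put $\rho_j=10h\,2^{(q-j)q}$. At most $C2^{dq^2}$ dyadic cubes have $\rho_0>1$, so assume $\rho_0\le1$. By Proposition~\ref{prop:zoom}, condition \eqref{eq:osc} fails for some $j$ and some hidden neuron $z$. Write $\delta=\delta_{jq}$ and $Q=Q(x_0,\rho_{j-1})\subset\Omega^*$. Then $z(x)$ differs from the mean of $z$ over $Q$ by at least $\delta/2$ at some point $x\in Q$. The potential estimate on convex sets \cite[Lemma~7.16]{GilT} gives the first inequality in
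\[
\frac\delta2\le C\int_Q\frac{G(y)}{|x-y|^{d-1}}\,dy\le C\Pi\eta+C\|G\|_{L^d(Q)}\log(2/\eta),\qquad0<\eta<1 .
\]
For the second, we used $G\le\Pi$ where $|x-y|\le\eta$, and H\"older's inequality elsewhere. Choose $\eta=\delta/(4C\Pi)$. Then $\log(2/\eta)\le C\lambda$ by \eqref{eq:q2}, and therefore
\[
\int_QG^d\,dx\ge\Big(\frac{2^{-jq}}{C\lambda^2}\Big)^d .
\]

For fixed $h$ and $j$, each point lies in at most $(1+\rho_{j-1}/h)^d\le C2^{d(q-j+1)q}$ of the cubes $Q$. Hence at most $C\lambda^{2d}\,2^{d(q^2+q)}V(\Phi)$ cubes $K$ belong to this pair $(h,j)$. There are $q$ values of $j$, and at most $C\lambda$ values of $h$ by Proposition~\ref{prop:term}. The bound on $\mathcal C(\Phi)$ now follows from \eqref{eq:q2}. The bounds on the time follow from Corollaries~\ref{cor:norm} and~\ref{cor:res}.
\end{proof}

\subsection{Activation pattern bounds}

The second algorithm replaces cubes by sets that follow the activation regions.

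\begin{proof}[Proof of Theorem~\ref{thm:patterns}]
Let $\delta=\delta_r$, $D=2^{(\lambda+4)/r}$, $m\approx C(\lambda+\log(2/\eps))$ and $n=\lceil mD\rceil$. We cover $\Omega$ greedily by semialgebraic sets $A_1,A_2,\dots$. In fixed dimension, one can decide in polynomial time whether a semialgebraic set is empty, and otherwise compute an algebraic point in it \cite[Chapter~13]{BPR}.

Suppose that $\xi\in\Omega$ is not yet covered. Approximate the hidden neurons at $\xi$ within $\delta/8$ by multiples of $\delta/8$, and call the result $c$. By Theorem~\ref{thm:degree}, we can compute rational polynomials $P_i^{(\ell)}$ of degree at most $n$ with error at most $2^{-m}\delta\le\delta/4$ on $S_{\ell-1}(c)$. Add to the cover the set
\[
A=\{x\in\Omega:\ |P_i^{(\ell)}(x)-c_i^{(\ell)}|\le\delta/2\text{ for all }i\text{ and }\ell\le L\}.
\]
Induction on $\ell$ shows that $A\subset S_\ell(c)$ for all $\ell\le L$. Conversely, if $x$ has the same pattern as $\xi$, then all hidden neurons at $x$ are within $\delta/4$ of $c$, and so $x\in A$. Each step therefore covers all points of a new pattern. The procedure stops after at most $\mathcal A_r(\Phi)$ steps.

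On $A$, the polynomial $P^{(L+1)}$ approximates $\Phi$. For $1\le|\alpha|\le k$, the chain rule expresses $\partial^\alpha\Phi$ as a polynomial of degree at most $kL$ in the quantities $\sigma^{(j)}(z_i^{(\ell)})$ with $1\le j\le k$. Its absolute coefficients sum to at most $2^{C\lambda}$, and it can be evaluated layer by layer with polynomially many operations. Replace $\sigma^{(j)}(z_i^{(\ell)})$ by the Taylor polynomial of degree $m$ of $\sigma^{(j)}$ at $c_i^{(\ell)}$, evaluated at $P_i^{(\ell)}$. This yields a polynomial in $x$ of degree at most $kLmn$ that is within $2^{C\lambda-m}$ of $\partial^\alpha\Phi$ on $A$. Finally, apply Proposition~\ref{prop:int} on the disjoint sets $A_j\setminus\bigcup_{i<j}A_i$, and conclude as in Corollary~\ref{cor:norm}.
\end{proof}

\begin{remark}
Let $\Psi$ be a fixed $\tanh$ network, and let $\Phi$ be $\Psi$ followed by $L$ applications of $y\mapsto2\tanh y$. Then $\Phi$ has an interface of thickness about $2^{-L}$ along the regular part of $\{\Psi=0\}$. The added neurons are bounded increasing functions of $\Psi$, so $\mathcal A_r(\Phi)\le C_\Psi L\delta_r^{-d-1}$. With $r=\lceil\sqrt L\rceil$, Theorem~\ref{thm:patterns} certifies the Sobolev norms of $\Phi$ in time $2^{O(\sqrt L)}\log^C(2/\eps)$.
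\end{remark}

\subsection{Lower bounds}

The construction also explains the exponent. A signal of frequency $2^j$ with bounded gradient has amplitude about $2^{-j}$. Squaring it doubles the frequency but reduces the amplitude to $4^{-j}$. Restoring the amplitude takes about $j$ layers of norm $2$. Hence frequency $2^n$ is reached at depth about $n^2/2$.

A \emph{quadratic step} is a map $F:\R^s\to\R^{s'}$ whose components are rational polynomials of degree at most two, each with absolute coefficient sum at most $3$. We measure $C^1$ norms componentwise, using the $\ell^1$ norm of the gradient.

\begin{proposition}\label{prop:emul}
There is an absolute constant $C_0$ with the following property. Let $F$ be a quadratic step, and let $a'\le a\le1/C_0$ be powers of two. Then one can construct, in polynomial time, a vector-valued $\tanh$ network $\mathcal N$ of depth at most $\log(1/a)+C_0$ such that:
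\begin{enumerate}
\item[(a)] the first weight matrix has norm at most $1$, and the others have norm at most $2$;
\item[(b)] the map $v\mapsto\mathcal N(av)/a'$ is within $C_0a$ of $F$ in $C^1([-2,2]^s)$, and each of its components depends only on the variables of the corresponding component of $F$;
\item[(c)] on $[-2,2]^s$, all hidden neurons have gradient at most $C_0a$ with respect to $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write each monomial as $vv'=(\frac{v+v'}2)^2-(\frac{v-v'}2)^2$, where $v$ and $v'$ are coordinates or the constant $1$. We have
\[
\tanh(1+y)+\tanh(1-y)-2\tanh1=\tanh''(1)\,y^2+O(y^4),\qquad|\tanh''(1)|>0.6,
\]
and this expansion may be differentiated. Use it with $y=a(v\pm v')/2$, taking $\tanh1$ from a constant neuron and approximating $1/\tanh''(1)$ within $a$ by a rational number. One hidden layer, followed by a matrix of norm at most $2$, then produces $2^{-5}aa'(F+O(a))$, with the error measured in $C^1$.

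Now apply $\psi(y)=2\tanh y$ to each component $n=5+\log(1/a)$ times. The iterates satisfy
\[
|\psi^j(y)|\le2^j|y|,\qquad(\psi^j)'(y)=2^j\prod_{i<j}\big(1-\tanh^2\psi^i(y)\big)=2^j\big(1+O(4^jy^2)\big).
\]
Since $2^n|y|=O(a')$ for the values that occur, this gives (b) and (c).
\end{proof}

We call $a$ the amplitude of the step. A sequence of steps with nonincreasing amplitudes is emulated by concatenating these networks, with $a'$ the amplitude of the next step. By (a), all matrices still have norm at most $2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After adding $O(\sqrt N)$ unused variables, we may assume that $N=dq(q-4)$ for a large integer $q$, unrelated to \eqref{eq:q}. The network first generates all assignments and then evaluates the formula.

\emph{One block.} Let $T_n$ be the Chebyshev polynomials. A block maps $u$ to $\frac12T_{2^q}(u)$ by $q-1$ steps $v\mapsto2v^2-1$ and one step $v\mapsto v^2-\frac12$. Along the way it stores the $q-4$ values $\frac12T_{2^i}(u)$ with $4\le i<q$. Stored values are carried forward by identity components. For $|u|\le3/5$ we have $|T_n'(u)|\le5n/4$. So all values computed in a block have derivative at most $\frac582^q$ with respect to $u$.

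Let $E=[-1/5,1/5]$. For $t\in[0,1]$, the point $u=\cos(\pi/2+\pi t/16)$ lies in $E$, and $T_{2^{4+i}}(u)=\cos(2^i\pi t)$. Split $[0,1]$ into $2^{q-4}$ equal intervals. The signs of the stored values are constant inside each interval, and every sign vector occurs exactly once. On the middle half of an interval, the stored values have modulus at least $2^{2-q}$, and the output of the block sweeps across $[-0.35,0.35]$.

\emph{Generating the assignments.} For each coordinate $x_i$, start from $u=(2x_i-1)/5$. This ranges over $E$ on $\Omega$ and over $[-3/5,3/5]$ on $\Omega^*$. Apply $q$ blocks in succession, treating the $d$ coordinates in parallel. Emulate block $j$ with amplitude $a_j=2^{-(j+C_1)q}$.

The steps are uniformly bounded in $C^2([-2,2])$. Hence the values in an emulated block, as functions of the input of that block, differ from the exact ones by at most $2^{O(q)}a_j$ in $C^1([-3/5,3/5])$. Carrying a stored value through at most $q^2$ further steps changes it by $O(q^2a_1)$, and changes its gradient by a factor $1+O(q^2a_1)$. Choose the constant $C_1$ so that all these errors together are below $2^{-q}$.

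Every emulated block then maps $[-3/5,3/5]$ into itself, with derivatives at most $2^q$. During block $j$, all variables therefore have gradient at most $2\cdot2^{jq}$ with respect to $x\in\Omega^*$. The hidden neurons have gradient at most $2C_0a_j2^{jq}\le1$.

For each sign vector, an emulated block maps the corresponding subinterval of $E$ onto a superset of $E$. Prescribe signs in all $q$ blocks for one coordinate, and apply the intermediate value theorem from the last block backwards. We obtain an interval of inputs $x_i\in[0,1]$ on which all stored values have the prescribed signs and modulus at least $2^{-q}$, and on which the output of the last block sweeps across $E$. The vector $v(x)\in[-1,1]^N$ of all stored values thus realizes every sign vector, with margin $2^{-q}$, somewhere in $\Omega$.

\emph{Evaluating the formula.} We define $H:[-1,1]^N\to[0,1]$ by $O(q)$ quadratic steps, with all intermediate values in $[-1,1]$.

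First apply $g(v)=(3v-v^3)/2$ to each coordinate $O(q)$ times. This odd function preserves $[0,1]$. It satisfies $g(v)\ge\frac{11}8v$ on $[0,\frac12]$ and $1-g(v)\le\frac34(1-v)$ on $[\frac12,1]$. So coordinates of modulus at least $2^{-q}$ end within $2^{-4q}$ of their sign. Next, for each clause form $1-\prod(1\mp v_i)/2$ from these values. The product runs over the literals of the clause, with the minus sign for unnegated ones. Multiply the results along a binary tree; for large $q$ there are at most $2^q$ distinct clauses. Finally, square $q$ times.

If the formula is unsatisfiable, then for every $v$ some clause has value at most $1-2^{-k_0}$. Hence $H\le\exp(-2^{q-k_0})$. If the signs of $v$ satisfy the formula and have margin $2^{-q}$, then $H(v)\ge1-2^{-2q}$.

Emulate these steps with amplitude $a_*=2^{-(2d+2)q^2}$, and call the resulting function $\tilde H(x)$. Then $|\tilde H(x)-H(v(x))|\le2^{O(q)}a_*$. All variables have gradient at most $2^{q^2+O(q)}\le2^{2q^2}$, so the hidden neurons again have gradient at most $1$. By scaling the output layer, set
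\[
\Phi=2^{(2d+1)q^2}\tilde H .
\]
In the unsatisfiable case, $|\Phi|\le1$ for large $q$. In the satisfiable case, $\tilde H\ge1/2$ on a subcube of $\Omega$ of side $2^{-2q^2-3}$, and so $\|\Phi\|_{L^1}\ge3$.

\emph{Depth.} We have
\[
L\le\sum_{j=1}^qq\big((j+C_1)q+C_0\big)+O(q)\cdot O(q^2)=\tfrac12q^4+O(q^3).
\]
The output layer has norm $2^{O(q^2)}$. Hence $\lambda\le\frac12q^4+O(q^3)$ and $d\sqrt{2\lambda}\le N+O(\sqrt N)$. An algorithm as in the statement would decide satisfiability in time $2^{(\gamma+o(1))N}$ for every $k_0$, contradicting SETH.
\end{proof}

\begin{remark}\label{rem:uncond}
The first half of the construction gives an unconditional bound. Let $U(x_i)$ be the output of the last block, and let $\Phi=\sum_iU(x_i)$. Different sign vectors belong to disjoint intervals, so $U$ takes the values $\pm1/5$ alternately at $2^{q(q-4)}$ points. Consider the product grid of these points. Suppose that a polynomial is within $1/10$ of $\Phi$ on a box that contains $n_1\times\dots\times n_d$ grid points. Then it has degree at least $n_i-1$ in $x_i$. Every approximation of this accuracy by tensor-product polynomials on boxes therefore needs at least $2^{dq(q-4)}\ge2^{(d-o(1))\sqrt{2\lambda}}$ coefficients. In particular, the bound on $\mathcal C(\Phi)$ in Theorem~\ref{thm:main} has the correct exponent.
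\end{remark}

Finally, smoothness of the activation function is essential.

\begin{proposition}\label{prop:relu}
Assume that 3-SAT in $N$ variables cannot be solved in time $2^{o(N)}$, which follows from SETH. Then no algorithm certifies $\|\Phi\|_{L^p}$ to accuracy $1$ in time $2^{o(\lambda)}\len^{O(1)}$ for all ReLU networks with $G\le2$ almost everywhere.
\end{proposition}

\begin{proof}
Let $u_0=x_1-\frac12$ and $u_{j+1}=|u_j|-2^{-j-2}$. Going backwards from $u_N=0$ shows that $(u_0,\dots,u_{N-1})$ realizes every sign vector on $\Omega$, with margin $2^{-N-1}$. Represent literals by $\pm u_j$. Let $H$ be the positive part of the minimum, over all clauses, of the largest literal. If the formula is unsatisfiable, then $H=0$. Otherwise the $1$-Lipschitz function $H$ of $x_1$ reaches $2^{-N-1}$, so $\|H\|_{L^1}\ge2^{-2N-3}$. The usual ReLU formulas for the identity, the absolute value and binary maxima realize $H$ with depth $N+O(\log N)$, bounded row sums and $G\le2$. The network $\Phi=2^{2N+5}H$ has $\lambda=O(N)$, and certifying its norm decides satisfiability.
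\end{proof}

\end{document}
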